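\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}\newtheorem{remark}{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\D}{\mathsf D}\newcommand{\eu}{\mathrm e}\newcommand{\avg}[1]{\langle #1\rangle}
\title{The Limits of Repairing an Approximate Universal Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A predictor within KL divergence $\eta$ of the universal causal mixture can have error of order $\kappa\eta\,2^{k}$ in an environment of complexity $k$, under a policy with coverage coefficient $\kappa$. In the known examples, this penalty disappears once the predictor is averaged with one simple computable model. We determine how much of it survives arbitrary computable post-processing. For fixed $\eta$, binary percepts, $A$ actions, training horizon $H$, and deployment horizon $n\le H$, the best achievable worst-case error is
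\[
\min\Bigl\{n,\ \kappa\eta2^k,\ \eta2^k+\bigl(n-H/\log_2(2A)\bigr)_+\Bigr\},
\]
up to polylogarithmic factors in $H$ and an arbitrarily small relative shift of the threshold $H/\log_2(2A)$. At the training horizon, therefore, no algorithm improves substantially on leaving the predictor unchanged. Below the threshold the coverage factor can be removed, but the exponential dependence on $k$ cannot. The lower bound allows unlimited running time and uses deterministic deployment policies. It comes from a finite game against the universal machine, in which the approximate predictor hedges between counterfactual continuations of the machine's own enumeration.
\end{abstract}

\section{Introduction}
An agent is not obliged to use its learned model as delivered. It can mix the model with other predictors, query it at histories that never occurred, or use it to guide a search over programs. These options are unusually powerful when the model approximates a universal mixture, which contains environments that print descriptions of other environments. Accuracy along one action sequence then carries information about actions that were never taken in training. This paper asks how far such computation can improve the guarantees of approximate universal prediction.

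\paragraph{From bad predictors to irreparable ones.}
The universal mixture has cumulative squared error $O(K(\mu))$ in a computable environment $\mu$ \citep{hutter2003}. \citet{liteng2026} prove that a KL approximation error $\eta$ raises the worst case to $\Theta(K(\mu)+\eta2^{K(\mu)})$. \citet[Theorems~1 and~2]{suwandi2026} adds interaction and obtains the sharp penalty $\kappa\eta2^{K(\mu)}$, where $\kappa$ compares the deployment policy with the behavior policy. The first open problem of that paper asks which restrictions on the predictor or its learning procedure change this penalty.

That lower bound concerns a predictor used without modification. Its environments, which follow Li and Teng, print $1^m0y0^\infty$ for some $y\in\{0,1\}^m$ and have $K(\mu)\ge m-O(1)$. Giving each such sequence weight $4^{-m}$ defines a computable mixture. Averaging any predictor with it reduces the error on all these environments to $O(K(\mu))$. The examples thus leave open whether some final computation removes the penalty altogether.

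Direct diagonalization does not settle the question. An environment can defeat an algorithm's output if it is told the algorithm's input. But the same diagonal argument shows that an accurate input at horizon $H$ takes $\log_2H-O(1)$ bits to describe. At that complexity, $2^{K(\mu)}$ already has the order of the horizon, and no coverage factor can be seen.

\paragraph{Contributions.}
A \emph{repair algorithm} receives the complete tables of the behavior policy and the learned model, computes for as long as it likes, and returns a new model. Let $R=1/\log_2(2A)$, where $A$ is the number of actions.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Both rarities survive every repair} (Section~\ref{sec:lower}). For fixed $\eta$, every repair algorithm can be forced to incur error $\Omega(\kappa2^{K(\mu)}/\log^3H)$ at the training horizon (Theorem~\ref{thm:lower} and Corollary~\ref{cor:two}). It can also be forced to assign exponentially small probability to an event of true probability at least $1/2$.
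\item \emph{A sharp horizon threshold} (Section~\ref{sec:threshold}). Up to about round $RH$, a repair algorithm can remove all dependence on coverage (Theorem~\ref{thm:upper}). Each later round adds a constant to the unavoidable error, until the full product $\kappa\eta2^{K(\mu)}$ is reached. Theorem~\ref{thm:minimax} gives the matching bounds.
\end{enumerate}
For example, take two actions and $2^k\approx\kappa\approx\sqrt H$. The best worst-case error is $H^{1/2+o(1)}$ over $0.49H$ rounds and $H^{1-o(1)}$ over $0.51H$ rounds. The exact mixture has error $O(\log H)$ in both cases.

\subsection{Related work}
\paragraph{Approximation and uncomputability.}
The closest results are those of \citet{liteng2026} and \citet{suwandi2026}, and we adopt the model of the latter. Its Corollary~2 makes the bad predictors computable, with the same environments and hence the same simple repair. Diagonal arguments against a fixed computable predictor go back to Putnam \citep{sterkenburg2019} and have quantitative forms in \citet{legg2006} and \citet[Appendix~B]{suwandi2026}. \citet{hou2026} proves limits on computable prompt selection for the exact Solomonoff predictor. Our algorithms differ in receiving an approximation of the mixture as input, so they have access to uncomputable information. We know of no earlier lower bound of the present kind for them.

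\paragraph{Games and codes.}
Playing a winning strategy against a universal enumeration is a method of Lachlan and An.~Muchnik. \citet{muchnik2012} survey it, including the use of finite determinacy to obtain a strategy without describing it. Our contribution is the game in Section~\ref{sec:game} and the averaging argument that decides it. The upper bound adapts the use of list decoding in worst-case to average-case reductions \citep{stv2001}, with standard Gilbert--Varshamov and Johnson estimates. The idea that a universal distribution turns average-case guarantees into worst-case ones appears in \citet{livitanyi1992}, and hashing is used to transfer guarantees between distributions by \citet{il1990}.

\section{Finite-horizon setup}\label{sec:setup}
Logarithms have base two, except for $\ln$. Percepts are bits. The finite action set $\cA$ has size $A\ge2$ and contains distinct actions $s$ and $r$. For a history $h=a_1e_1\cdots a_ne_n$, a causal model $\nu$, and a policy $\pi$, write
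\[
L_\nu(h)=\prod_{t\le n}\nu(e_t\mid h_{<t},a_t),\qquad
Q^\pi(h)=\prod_{t\le n}\pi(a_t\mid h_{<t}),\qquad
P_\nu^\pi=Q^\pi L_\nu.
\]
A mixture of models is the model whose likelihood is the weighted sum of their likelihoods.

Let $U$ be a universal machine with prefix-free programs, fair random bits, and a causal action interface. Let $\cM_U$ consist of the laws sampled by programs that almost surely answer every action, for every action sequence. Write $K(\nu)$ for the length of a shortest program for $\nu$. On tuples of integers, $K$ denotes prefix complexity. Universality means that a fixed algorithm with self-delimiting input $p$ has a program of length $|p|+O(1)$. The universal mixture $\xi$ has weights
\[
w_\nu=2^{-K(\nu)}/Z,\qquad Z=\sum_{\nu\in\cM_U}2^{-K(\nu)}\in(0,1].
\]

We use two elementary facts. First, a program for $\nu\in\cM_U$ lets us compute $L_\nu(h)$ to any precision, since for fixed actions these finitely many numbers are lower semicomputable and sum to one. Second, let $M(h)$ be the sum over all programs $p$ of $2^{-|p|}$ times the probability that $p$ answers the actions of $h$ with its percepts. Then $M$ is lower semicomputable, and
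\begin{equation}
L_\xi\le M/Z,\qquad \sum_{e_1,\ldots,e_n}M(a_1e_1\cdots a_ne_n)\le1.\label{eq:M}
\end{equation}

An \emph{instance} $(H,\beta,\rho)$ consists of a horizon and rational tables for a behavior policy and a causal model through round $H$. It is \emph{$\eta$-accurate} if $\KL(P_\xi^\beta\Vert P_\rho^\beta)\le\eta$ at horizon $H$. A \emph{repair algorithm} for budget $\eta>0$ is a partial computable map $\D$ from instances to rational causal models through round $H$, defined on every $\eta$-accurate instance. It need not halt on other inputs.

Since $L_\xi>0$, the coverage coefficient of \citet{suwandi2026} equals $\kappa_\pi=\max_hQ^\pi(h)/Q^\beta(h)$, over histories of at most $H$ rounds and with $0/0=0$. The error over $n$ rounds is
\[
S_n^\pi(\mu,\nu)=\E_{P_\mu^\pi}\sum_{t\le n}\bigl\lVert\mu(\cdot\mid h_{<t},a_t)-\nu(\cdot\mid h_{<t},a_t)\bigr\rVert_2^2.
\]
Pinsker's inequality and the chain rule give, at horizon $n\le H$ and for an $\eta$-accurate instance,
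\begin{equation}
S_n^\pi(\mu,\nu)\le(\ln2)\KL(P_\mu^\pi\Vert P_\nu^\pi),\qquad
\KL(P_\xi^\pi\Vert P_\rho^\pi)\le\kappa_\pi\eta\label{eq:standard}
\end{equation}
\citep[Lemma~1 and Proposition~1]{suwandi2026}. In particular, $S_n^\pi(\mu,\xi)\le(\ln2)K(\mu)$.

\section{Joint rarity under computable repair}\label{sec:lower}
Throughout this section, $\bar H,\ell,m,j,\kappa$ are integers satisfying
\begin{equation}
\ell\ge64,\quad \kappa\ge1,\quad 0\le j\le m,\quad m+\ell+1\le\bar H,
\quad\text{and}\quad\bigl[\kappa=1\ \text{or}\ (2A)^m\ge2^{\bar H}\bigr].\label{eq:params}
\end{equation}
For a word $\alpha\in\cA^j$, the policy $\pi_\alpha$ plays $r$, then $\alpha$, then $m-j$ uniformly random actions, and then $s$ forever. The behavior policy $\beta_\alpha$ follows $\pi_\alpha$ for the whole episode with probability $1/\kappa$, and otherwise always plays $s$. The coverage coefficient of this pair is $\kappa$. Taking $j=m$ makes deployment deterministic, while $j=0$ gives a single explicit pair of policies.

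Let $\cC=(\cA\times\{0,1\})^m$ be the set of \emph{contexts}, and let $\cC_\alpha$ contain those whose first $j$ actions spell $\alpha$. A \emph{target} is a function $T:\cC\to\{0,1\}^\ell$. Its environment $\mu_T$ emits $0$ in round one and fair bits in the next $m$ rounds. Those $m$ rounds form a context $c$. It then emits $T(c)$, followed by zeros. Under $\pi_\alpha$, the context is uniform on $\cC_\alpha$.

A random target would be hard to predict but would have enormous complexity. We will find a hard target that is specified by the parameters and about $\log(\ell/\kappa)$ further bits.

A \emph{list system} on a set of contexts assigns to each context $c$ a set $\Lambda(c)\subseteq\{0,1\}^\ell$ of size at most $2^{\ell/4}$. Its \emph{agreement} with $T$ is the fraction of those contexts at which $T(c)\in\Lambda(c)$.

\begin{lemma}[Targets with no common list system]\label{lem:spread}
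Let $\mathcal T$ contain at least a $4^{-|\cC|}$ fraction of all targets. There are $T_1,\ldots,T_{2^\ell}\in\mathcal T$, with repetition allowed, such that no list system on $\cC$ has agreement at least $1/4$ with all of them.
\end{lemma}
\begin{proof}
Fix a list system. By a union bound over subsets of $\cC$, a uniform target has agreement at least $1/4$ with probability at most $2^{|\cC|}(2^{-3\ell/4})^{|\cC|/4}$. For a uniform member of $\mathcal T$, the probability is therefore at most
\[
2^{3|\cC|-3\ell|\cC|/16}\le2^{-\ell|\cC|/8}.
\]
There are at most $(2^\ell+1)^{2^{\ell/4}|\cC|}\le2^{2\ell2^{\ell/4}|\cC|}$ list systems. Draw $2^\ell$ members of $\mathcal T$ independently. The probability that some system has agreement at least $1/4$ with all of them is less than one, because $2\cdot2^{\ell/4}<2^\ell/8$.
\end{proof}

\subsection{A finite game}\label{sec:game}
Let $X_\alpha$ be the set of $\bar H$-round histories with $Q^{\pi_\alpha}>0$. These sets are disjoint and have equal size. Call their union $X$. If $\kappa>1$, let $Y$ be the set of $\bar H$-round histories in which every action is $s$. If $\kappa=1$, let $Y$ be empty. The last condition in \eqref{eq:params} gives
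\begin{equation}
|Y|\le|\cC|.\label{eq:capacity}
\end{equation}
This inequality is the source of the threshold $R$. Write $\avg g_V$ for the uniform average of $g$ on a set $V$.

A \emph{profile} is a function $z:X\cup Y\to\{1,2,\ldots\}$ with $\avg z_{X_\alpha}\le2$ for every $\alpha$ and $\sum_Yz\le2|Y|$. A \emph{cover} is an average of $2^\ell$ profiles, not necessarily distinct. Fix an integer $N\ge1$. For a cover $v$, say that $(v,\alpha)$ \emph{fits} $z$ if
\begin{equation}
z\le2^\ell v\ \text{everywhere},\qquad z\le v\ \text{on }Y,\qquad \avg{(z-v)_+}_{X_\alpha}\le2/N.\label{eq:fit}
\end{equation}
A \emph{position} $(z,f)$ consists of a profile and a partial map $f$. The map sends pairs $(v,\alpha)$ to list systems on $\cC_\alpha$, and it must be defined on every pair that fits $z$. In the application, $z$ records the mass enumerated by $U$, fitting pairs describe accurate instances, and $f$ records the answers already returned by $\D$.

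Two players, Selector and Responder, play as follows. Responder chooses an initial position. In each of $N$ turns, Selector names a target $T$. Responder must replace the current position $(z,f)$ by a position $(z',f')$, possibly the same one, such that
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $z'\ge z$ and $f'$ extends $f$;
\item $f'(v,\alpha)$ has agreement at least $1/2$ with $T$ whenever $(v,\alpha)$ fits $z'$.
\end{enumerate}
Responder wins by completing all $N$ turns, and otherwise Selector wins.

\begin{lemma}[Selector wins]\label{lem:game}
Selector has a winning strategy, computable from $(\bar H,\ell,m,j,\kappa,N)$.
\end{lemma}
\begin{proof}
The game is finite, has perfect information, and has decidable rules. Backward induction therefore computes a winning strategy for one player. Suppose that player is Responder.

Consider a position $(z,f)$ reached under this strategy with at least one turn remaining. Let $(z_T,f_T)$ be the prescribed reply to $T$. We claim that
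\begin{equation}
\avg{z_T-z}_X>1/N\quad\text{for some target }T.\label{eq:progress}
\end{equation}
Assume otherwise. On $Y$, a profile minus one is a nonnegative integer vector with sum at most $|Y|$. By \eqref{eq:capacity}, there are at most $\binom{2|Y|}{|Y|}\le4^{|\cC|}$ such vectors. Hence $z_T$ has the same restriction to $Y$ for at least a $4^{-|\cC|}$ fraction of targets. Choose $T_1,\ldots,T_{2^\ell}$ among them by Lemma~\ref{lem:spread}, and form the cover
\[
v=2^{-\ell}\sum_i z_{T_i}.
\]
Since $v\ge z$, every pair $(v,\alpha)$ fits the current profile. Thus all the systems $f(v,\alpha)$ are already defined. Together they form one list system $\Lambda$ on $\cC$.

Fix $i$. We have $z_{T_i}\le2^\ell v$, $z_{T_i}=v$ on $Y$, and $(z_{T_i}-v)_+\le z_{T_i}-z$. The last function has average at most $1/N$ on $X$. By Markov's inequality, $(v,\alpha)$ fits $z_{T_i}$ for at least half of the words $\alpha$. For each of them, rules (a) and (b) show that $f(v,\alpha)=f_{T_i}(v,\alpha)$ has agreement at least $1/2$ with $T_i$. So $\Lambda$ has agreement at least $1/4$ with every $T_i$, contrary to their choice. This proves \eqref{eq:progress}.

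Naming such a target in each turn raises $\avg z_X$ by more than one in total. This is impossible, since $1\le\avg z_X\le2$ for every profile.
\end{proof}

\subsection{Playing against the universal machine}
We treat a range of training horizons at once, so that the hard environment need not know the exact one. Put $n_0=m+\ell+1$ and
\[
\cH=\{H\in\mathbb N:\ n_0\le H\le\bar H,\ \ \bar H-H+1\le2^{\ell/8}\}.
\]
Tables through round $\bar H$ are truncated when used at a smaller horizon.

\begin{theorem}[Lower bound against every repair algorithm]\label{thm:lower}
Fix $\eta>0$ and a repair algorithm $\D$. There is a constant $C$ with the following property. For all parameters satisfying \eqref{eq:params}, there are $\mu\in\cM_U$, a word $\alpha\in\cA^j$, and a rational model $\rho$ such that
\begin{equation}
K(\mu)\le\log\lceil\ell/\kappa\rceil+K(\bar H,\ell,m,j,\kappa)+C.\label{eq:complexity}
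\end{equation}
For every $H\in\cH$, the instance $(H,\beta_\alpha,\rho)$ is $\eta$-accurate, and $\widehat\rho=\D(H,\beta_\alpha,\rho)$ satisfies
\begin{equation}
S_{n_0}^{\pi_\alpha}(\mu,\widehat\rho)\ge\ell/256.\label{eq:loss}
\end{equation}
Moreover, some event $E$ has $P_\mu^{\pi_\alpha}(E)\ge1/2$ and $P_{\widehat\rho}^{\pi_\alpha}(E)\le\exp(-\ell/128)$.
\end{theorem}
\begin{proof}
\emph{Step 1. Fixed data and the true profile.} Choose $\theta\le1/2$, the reciprocal of an integer, so small that
\begin{equation}
\log\frac1{1-\theta}+\theta\log\frac4{Z\theta}+\frac{4\theta}Z\le\eta.\label{eq:theta}
\end{equation}
Choose a finite $F\subset\cM_U$ of weight at least $1-\theta$. Its weight is less than one, so there are rationals $\bar w_\nu\ge w_\nu$ with $\sum_F\bar w_\nu<1$. The number $\theta$, these rationals, and programs for the members of $F$ do not depend on the parameters. We build them into the algorithms below. Set $N=\lceil\ell/\kappa\rceil/\theta$.

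Let $M_t$ be computable nonnegative rational approximations increasing to $M$. On $X\cup Y$, define
\[
z_t=\max\{1,\lceil2^{\bar H}M_t\rceil\}.
\]
By \eqref{eq:M}, the average of $z_t$ over the percept strings for any fixed action string is at most two. So $z_t$ is a profile. The sequence is nondecreasing and there are finitely many profiles. It therefore settles at a profile $z^*$, and $z^*\ge2^{\bar H}M$.

\emph{Step 2. Fitting pairs give accurate instances.} Fix $(v,\alpha)$. The law $P=P_\xi^{\beta_\alpha}$ at horizon $\bar H$ has support $X_\alpha\cup Y$. On this set, let $\lambda=2^{-\bar H}Q^{\beta_\alpha}$. This distribution spreads mass $1/\kappa$ uniformly on $X_\alpha$ and the rest uniformly on $Y$. Then
\[
P\le\lambda z^*/Z,\qquad \sigma:=\frac{\lambda v}{\sum\lambda v}\ge\frac{\lambda v}2.
\]
Compute a rational distribution $P_0\ge\sum_F\bar w_\nu P_\nu^{\beta_\alpha}$ on the same set. This is possible because the right side is computable and has total mass less than one. Put $\widetilde P=(1-\theta)P_0+\theta\sigma$. Let $\rho_{v,\alpha}$ consist of the conditional percept probabilities of $\widetilde P$, with a fair coin where they are undefined. This rational table is computable from the parameters and $(v,\alpha)$.

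Suppose that $(v,\alpha)$ fits $z^*$. Write $P=p+p'$, where $p$ is the contribution of $F$. Then $p\le P_0$, and $p'$ has mass at most $\theta$. The log-sum inequality gives
\begin{align*}
\KL(P\Vert\widetilde P)
&\le\sum p\log\frac p{(1-\theta)P_0}+\sum p'\log\frac{p'}{\theta\sigma}\\
&\le\log\frac1{1-\theta}+\theta\log\frac4{Z\theta}
+\frac1Z\sum\lambda z^*\Bigl(\log\frac{z^*}{2v}\Bigr)_+.
\end{align*}
A term in the last sum is nonzero only if $z^*>2v$. By \eqref{eq:fit}, this happens only in $X_\alpha$, and there the logarithm is at most $\ell$. At such points $z^*\le2(z^*-v)$. Hence the sum is at most
\[
\frac{2\ell}\kappa\avg{(z^*-v)_+}_{X_\alpha}\le\frac{4\ell}{\kappa N}\le4\theta,
\]
and \eqref{eq:theta} gives $\KL(P\Vert\widetilde P)\le\eta$. Expand this divergence by the chain rule, and drop the nonnegative terms for actions and for rounds after $H$. It follows that $(H,\beta_\alpha,\rho_{v,\alpha})$ is $\eta$-accurate for every $H\le\bar H$.

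\emph{Step 3. Repaired models give list systems.} Suppose that $\D(H,\beta_\alpha,\rho_{v,\alpha})$ halts for every $H\in\cH$, with output $\widehat\rho_H$. For $c\in\cC_\alpha$ and $y\in\{0,1\}^\ell$, define
\[
\operatorname{err}_H(c,y)=\sum_{i=1}^\ell2\bigl(1-\widehat\rho_H(y_i\mid r0\,c\,sy_1\cdots sy_{i-1},\,s)\bigr)^2.
\]
Let $\Lambda_{v,\alpha}(c)$ contain the strings $y$ with $\operatorname{err}_H(c,y)\le\ell/128$ for some $H\in\cH$.

For fixed $H$ and $c$, call $i$ a mistake if $y_i$ differs from the more probable prediction, with ties resolved toward $0$. Each mistake costs at least $1/2$, and the set of mistakes determines $y$. The binary entropy of $1/64$ is less than $1/8$, so each $H$ contributes at most $\sum_{i\le\ell/64}\binom\ell i\le2^{\ell/8}$ strings. Since $|\cH|\le2^{\ell/8}$, we obtain a list system on $\cC_\alpha$.

Set $f_t(v,\alpha)=\Lambda_{v,\alpha}$ if all these computations halt within $t$ steps, and leave it undefined otherwise. The maps $f_t$ extend one another and settle at some $f^*$. By Step~2, $f^*$ is defined on every pair that fits $z^*$. Thus $(z^*,f^*)$ is a position.

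\emph{Step 4. The last target.} Play Selector's winning strategy against the following effective opponent. The opponent starts with the first $(z_t,f_t)$ that is a position, which exists by Step~3. After each target, it searches from the current stage onward for a pair $(z_t,f_t)$ that is a legal reply.

The opponent cannot complete $N$ turns. So after some target $T$, named in a turn $i\le N$, its search never ends. In particular, $(z^*,f^*)$ is not a legal reply. It is a position and satisfies (a), so it violates (b). There is thus a pair $(v,\alpha)$ that fits $z^*$ and for which $\Lambda_{v,\alpha}$ has agreement less than $1/2$ with $T$.

Take $\mu=\mu_T$ and $\rho=\rho_{v,\alpha}$. Accuracy follows from Step~2. Call $c\in\cC_\alpha$ bad if $T(c)\notin\Lambda_{v,\alpha}(c)$. More than half of the contexts are bad, and each has $\operatorname{err}_H(c,T(c))>\ell/128$ for all $H\in\cH$. This proves \eqref{eq:loss}.

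Let $E$ be the event that the history starts with $r0\,c$ for a bad context $c$ and continues with the percepts $T(c)$. Its true probability exceeds $1/2$. Pinsker's inequality gives $q\le\exp(-2(1-q)^2)$ for $q\in[0,1]$. So $\widehat\rho_H$ assigns conditional probability at most $\exp(-\ell/128)$ to $T(c)$ after each bad context, which proves the bound on $E$.

\emph{Step 5. Complexity.} A program for $\mu$ reads a self-delimiting description of the parameters, computes $N$, and reads $i$ from $\lceil\log N\rceil$ further bits. It solves the game and simulates the play until the $i$th target is named, which takes finite time. It then samples $\mu_T$. The program needs neither $v$ nor $\alpha$, and it never has to recognize that the last search fails. This proves \eqref{eq:complexity}.
\end{proof}

\begin{corollary}[The two penalties]\label{cor:two}
Fix $\eta$ and $\D$, and let $H\ge256$ be a power of two. Each of the following occurs for some $\eta$-accurate instance at horizon $H$.
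\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item \emph{Task rarity.} For any power of two $\ell\in[64,H/2]$, a deterministic environment with $2^{K(\mu)}=O(\ell\log^3H)$ forces error at least $\ell/256$ in the first $\ell+1$ rounds, with $\pi=\beta$.
\item \emph{Joint rarity.} For any power of two $\kappa\in[1,H/4]$, an environment with $2^{K(\mu)}=O((H/\kappa)\log^3H)$ forces error at least $H/1024$, under a deterministic policy with $\kappa_\pi=\kappa$.
\end{enumerate}
In both cases the error is $\Omega(\kappa_\pi2^{K(\mu)}/\log^3H)$.
\end{corollary}
\begin{proof}
Take $\bar H=H$. For (i), use $\kappa=1$ and $m=j=0$. For (ii), use $\ell=H/4$ and $m=j=\lceil RH\rceil\le H/2$. In each case two integers no larger than $\log H$ determine the parameters, whose complexity is therefore at most $3\log\log H+O(1)$.
\end{proof}

\begin{remark}[Additional resources]
Telling the algorithm the deployment policy does not help, since $\pi_\alpha$ can be read from $\beta_\alpha$. Randomization does not help either. Given an algorithm that halts almost surely on accurate instances, enumerate halting runs until their probability reaches $1/2$, and return the normalized weighted average of their conditional tables. This is a deterministic repair algorithm. By convexity, its error is at most twice the expected error of the randomized one, which is therefore at least $\ell/512$ on some instance as in Theorem~\ref{thm:lower}.
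\end{remark}

\section{The horizon threshold}\label{sec:threshold}
The coverage factor in Theorem~\ref{thm:lower} appears only after about $RH$ rounds, when the contexts outnumber the percept strings on the common branch. We now show that it cannot be forced earlier. We need a tail estimate and a list-decodable code.

\begin{lemma}[Tail of a mixture component]\label{lem:tail}
Let $P,P',\nu$ be distributions on a finite set, with $P\ge w\nu$ for some $w>0$ and $\KL(P\Vert P')\le\eta$. Then
\[
\E_\nu\Bigl(\log\frac\nu{P'}-\log\frac\eu w\Bigr)_+\le\frac\eta w.
\]
\end{lemma}
\begin{proof}
The terms $P\log(P/P')-(P-P')\log\eu$ are nonnegative and sum to $\KL(P\Vert P')$. Each is at least $P(\log(P/P')-\log\eu)_+$, and hence at least $w\nu(\log(w\nu/P')-\log\eu)_+$.
\end{proof}

\begin{lemma}[A code with short lists]\label{lem:code}
Given integers $u\ge b\ge3$, one can compute functions $G_\chi:\{0,1\}^u\to\{0,1\}^b$, indexed by the binary strings $\chi$ of length $2^{u-b}$, with the following property. Let $1\le B\le b-6$ be an integer and let $V\subseteq\{0,1\}^{u+b}$ have size at most $2^{u+B}$. Then fewer than $2^{B+2}$ of the functions have at least half of their graph in $V$.
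\end{lemma}
\begin{proof}
Put $t=2^{u-b+3}$. A random function agrees with a fixed one on at least $t$ inputs with probability at most $\binom{2^u}t2^{-bt}\le(\eu/8)^t\le2^{-t}$. Greedy selection therefore gives at least $2^t$ functions with pairwise agreement below $t$, which is enough. If $J=2^{B+2}$ of them had half of their graph in $V$, inclusion--exclusion would give
\[
|V|\ge J2^{u-1}-\binom J2t>2^{u+B+1}-2^{u+2B+6-b}\ge2^{u+B}.\qedhere
\]
\end{proof}

\begin{theorem}[Repair up to the threshold]\label{thm:upper}
For every $\gamma\in(0,R)$, there are a constant $C$ and an algorithm $\D$, defined on all instances, with the following property. For every $\eta>0$ and every $\eta$-accurate instance, the output satisfies $L_{\widehat\rho}\ge L_\rho/4$ and
\begin{equation}
L_{\widehat\rho}(h)\ge2^{-C(1+K(\mu)+\eta2^{K(\mu)})-(n-(R-\gamma)H)_+}\,L_\mu(h)\label{eq:domination}
\end{equation}
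for every $\mu\in\cM_U$ and every history $h$ of $n\le H$ rounds.
\end{theorem}
\begin{proof}
\emph{Step 1. A schedule independent of the horizon.} Fix a large integer $g\ge6/\gamma$. Define
\[
t_1=3g,\qquad b_i=\lceil t_i/g\rceil,\qquad t_{i+1}=t_i+b_i,\qquad u_i=(g-1)t_i.
\]
Then $t_{i+1}\le(1+2/g)t_i$ and $u_i-b_i\ge(g-2)t_i$. Let $d_i$ be the largest integer $d\ge1$ with $(2A)^d\lceil\log(4d+1)\rceil\le2^{u_i-b_i}$, which exists when $g$ is large.

For a large horizon $H$, use the largest $i$ with $gt_{i+1}\le H$. Then $H<g(1+2/g)^2t_i$, so $(g-2)t_i\ge(1-6/g)H$ and $d_i\ge R(1-6/g)H-O(\log H)$. Since $R\le1/2$, there is a constant $H_0$ such that
\begin{equation}
d_i\ge(R-\gamma)H,\qquad b_i\ge H/(4g^2)\qquad\text{for }H\ge H_0.\label{eq:schedule}
\end{equation}

\emph{Step 2. Describing an environment.} Write $d=d_i$. There are at most $(2A)^d$ history-action pairs in the first $d$ rounds. A string $\chi$ of length $2^{u_i-b_i}$ can therefore specify an integer $q\in\{0,\ldots,4d\}$ for each pair, with invalid entries read as zero. Let $\nu_\chi$ predict $1$ with probability $(q+1)/(4d+2)$ at that pair, and let it use a fair coin after round $d$.

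Let $\mu'$ be the equal mixture of $\mu$ and the fair-coin environment. Its likelihoods are positive, so its conditionals are computable from a shortest program for $\mu$. Compute a string $\chi_i$ whose entries satisfy $|q-4d\,\mu'(1\mid h,a)|\le1$. Through round $d$, every conditional probability of $\nu_{\chi_i}$ is at least $4d/(4d+2)$ times that of $\mu'$. The $d$th power of this factor exceeds $1/2$. Hence, for histories of $n$ rounds,
\begin{equation}
L_{\nu_{\chi_i}}(h)\ge2^{-2-(n-d_i)_+}L_\mu(h).\label{eq:rounding}
\end{equation}

\emph{Step 3. Broadcasting the description.} Define an environment $\mu^\sharp$ that ignores actions. It emits a fair bit in every round not divisible by $g$, and zero in rounds $g,2g,\ldots,gt_1$. Let $\omega_i$ be its $u_i$ fair bits from the first $gt_i$ rounds. In rounds $g(t_i+1),g(t_i+2),\ldots,gt_{i+1}$, it emits the $b_i$ bits of $G_{\chi_i}(\omega_i)$. Then $K(\mu^\sharp)\le K(\mu)+O(1)$, so its weight $w$ is $\Omega(2^{-K(\mu)})$.

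\emph{Step 4. The algorithm.} For $H\ge H_0$, take $i$ from Step~1. Let $P'$ be the law, under $P_\rho^\beta$, of the $u_i+b_i$ percepts in the positions occupied by $\omega_i$ and $G_{\chi_i}(\omega_i)$. For $B=1,\ldots,b_i-6$, let $V_B$ be the set of points with $P'$-probability at least $2^{-u_i-B}$. Add weight $2^{-2B-3}$ to each $\nu_\chi$ for which at least half of the graph of $G_\chi$ lies in $V_B$. By Lemma~\ref{lem:code}, these weights sum to at most $1/2$. For $H<H_0$, assign no such weights. In both cases, give weight $1/4$ to $\rho$ and the remainder to the fair coin, and return the resulting mixture.

\emph{Step 5. Domination.} Put $B=\lceil\log(\eu/w)+2\eta/w\rceil=O(1+K(\mu)+\eta2^{K(\mu)})$. If $H<H_0$ or $B>b_i-6$, then $H=O(B)$ by \eqref{eq:schedule}. The fair coin has weight at least $1/4$ and already gives \eqref{eq:domination}.

Otherwise, consider the marginal of $P_\xi^\beta$ on the selected positions. It dominates $w$ times the uniform distribution on the graph of $G_{\chi_i}$. By data processing, its divergence from $P'$ is at most $\eta$. Lemma~\ref{lem:tail} and Markov's inequality place at least half of that graph in $V_B$. So $\nu_{\chi_i}$ has weight at least $2^{-2B-3}$, and \eqref{eq:schedule} and \eqref{eq:rounding} prove \eqref{eq:domination}.
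\end{proof}

\subsection{The optimal worst-case error}
Fix $\eta>0$. Let $W_\D(n,H,\kappa,k)$ be the supremum of $S_n^\pi(\mu,\D(H,\beta,\rho))$ over $\eta$-accurate instances at horizon $H$, policies with $\kappa_\pi\le\kappa$, and environments with $K(\mu)\le k$. For $n\le H$ and real $\kappa\ge1$, define
\[
\Phi_c(x)=\min\{n,\ \kappa x,\ x+(n-cH)_+\}.
\]

\begin{theorem}[The limit of computable repair]\label{thm:minimax}
Fix $\eta>0$ and $\gamma\in(0,R)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For every repair algorithm $\D$, there is $H_1$ such that, for all $H\ge H_1$, $n\le H$, $\kappa\ge1$, and $k$ with $\eta2^k\ge\log^4H$,
\[
W_\D(n,H,\kappa,k)\ge2^{-10}\,\Phi_{R+\gamma}\!\left(\frac{\eta2^k}{\log^4H}\right)-\log H.
\]
This remains true when the supremum is restricted to deterministic deployment policies.
\item There are an algorithm $\D$ and a constant $C$, both independent of $\eta$, such that for all $n\le H$, $\kappa\ge1$, and $k$,
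\[
W_\D(n,H,\kappa,k)\le C\bigl(1+k+\Phi_{R-\gamma}(\eta2^k)\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), write $x=\eta2^k/\log^4H\ge1$ and $\Phi=\Phi_{R+\gamma}(x)$. We may assume $\Phi>2^{10}\log H$. Let $\ell$ be the power of two in $(\Phi/4,\Phi/2]$. Fix a rational $\gamma'\in(0,\gamma]$, and let $\bar H$ be the least integer of the form $\lceil(1+\gamma')^i\rceil$ that is at least $H$. Then $\bar H\le(1+\gamma)H+1$. For large $H$, we have $\ell\ge64$, $2^{\ell/8}\ge\bar H$, and $\lceil R\bar H\rceil+1\le(R+\gamma)H$.

If $\ell\le x$, take $\kappa'=1$ and $m=j=0$. Then $m+\ell+1\le n$, because $2\ell\le n$.

If $\ell>x$, take $m=j=\lceil R\bar H\rceil$, and let $\kappa'$ be the largest power of two not exceeding $\min\{\kappa,\ell\}$. Here $n-(R+\gamma)H\ge\Phi-x>\ell$, so again $m+\ell+1\le n$. Also $\ell/\kappa'\le\max\{1,2\ell/\kappa\}\le x$, because $2\ell\le\kappa x$.

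In both cases \eqref{eq:params} holds with $\kappa'$ in place of $\kappa$, the integer $\ell/\kappa'$ is at most $x$, and $H\in\cH$. The parameters are determined by the case and by three integers of size $O(\log H)$, namely $i$, $\log\ell$, and $\log\kappa'$. Theorem~\ref{thm:lower} gives an environment with
\[
K(\mu)\le\log x+3\log\log H+O(\log\log\log H)\le k
\]
for large $H$. The error in that environment is at least $\ell/256>2^{-10}\Phi$, and $j=m$ makes the policy deterministic.

For (ii), use the algorithm of Theorem~\ref{thm:upper}. Its error is at most $2n$. Next, $L_{\widehat\rho}\ge L_\rho/4$, Lemma~\ref{lem:tail}, and \eqref{eq:standard} give
\[
\KL(P_\mu^\pi\Vert P_{\widehat\rho}^\pi)\le2+\log\eu+k+\kappa\eta2^k.
\]
Finally, \eqref{eq:domination} bounds the same divergence by $C(1+k+\eta2^k)+(n-(R-\gamma)H)_+$. Apply the first inequality in \eqref{eq:standard} and take the smallest of the three bounds.
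\end{proof}

\section{Implications for learned agents}
\paragraph{Longer episodes and coverage.}
Suppose the KL budget can be maintained as training episodes grow. Episodes slightly more than $\log(2A)$ times as long as deployment then replace coverage entirely, even if behavior uses only one action. No smaller multiple suffices. Task rarity responds differently: in Corollary~\ref{cor:two}(i), lengthening the training horizon weakens the lower bound only through the factor $\log^3H$.

\paragraph{Risk estimates.}
Pessimistic agents such as that of \citet{ebtekarcohen2026} rely on simple hypotheses retaining appreciable probability. Take $\kappa=H/4$ in Corollary~\ref{cor:two}(ii). The event supplied by Theorem~\ref{thm:lower} has true probability at least $1/2$, so the exact mixture gives it probability $\Omega(1/\log^3H)$. The repaired model gives it probability at most $\exp(-H/512)$. Within this model, a fixed KL budget and linear coverage do not allow any algorithm to restore the mixture's lower bounds on risk at the training horizon.

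\section{Scope, limitations, and open problems}
\paragraph{The certificate.}
The lower bound concerns procedures whose training stage is certified only by population KL. A training method with a stronger guarantee might avoid the hard instances. The constant in Theorem~\ref{thm:lower} and the horizon $H_1$ depend on $\eta$, through the finite set $F$, as well as on $U$ and $\D$. We do not prove a lower bound that is uniform when $\eta$ tends to zero with $H$.

\paragraph{Computation.}
The hard environments are computable, but the proof gives no bound on their running time. It therefore does not apply to time-bounded environment classes. The algorithm of Theorem~\ref{thm:upper} reads an exponentially large table and finds its code by exhaustive search. Its purpose is to show that the lower bound has the correct threshold.

\paragraph{Open problems.}
Besides the case of vanishing $\eta$, two gaps remain. One is the polylogarithmic factor, which pays for describing the parameters of the game. The other is the window $n=RH\pm o(H)$, where the constant in Theorem~\ref{thm:upper} deteriorates.

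\section{Conclusion}
For a fixed KL budget, the product of task rarity and policy rarity persists under every computable use of an approximate universal predictor at its training horizon. The two factors separate at the fraction $1/\log(2A)$ of that horizon. Before this point, the covered percepts have room to describe the environment on all action branches. After it, a short program can select a behavior on the rare branch that an accurate model fails to reveal. The exponential cost of task rarity remains on both sides.

\end{document}
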